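# Efficient semiparametric regression for longitudinal data when the covariance depends only on time

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a generalized partially linear model whose within-subject covariance is an unknown function of the observation times, Li (2011) showed that a profile estimator performs as well as if the covariance were known. We show that this benchmark is in general not the efficiency bound of the model. We construct an estimator of the regression coefficients whose asymptotic variance is never larger, and can be smaller by an arbitrary factor when the errors are skewed. It requires bounded cluster sizes and covariates, slightly more than four moments, and Hölder exponents above $1/2$ for the time effect and variance and above $2^{-1/2}$ for the covariance. Under conditional moment and nondegeneracy conditions it attains the efficiency bound. Under further conditions on the visit times and the bandwidth, the variance of the estimated time effect is improved in the same sense at almost every time. When the law of the covariates given time is unrestricted, the exponent $2^{-1/2}$ cannot be lowered.

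*Some key words:* Balancing weights; Covariance function; Efficiency bound; Partially linear model; Quadratic estimating equation; Skewness.

## 1. INTRODUCTION

The precision of a marginal regression estimator for longitudinal data depends on how the observations within a subject are weighted. In the generalized partially linear model, Wang et al. (2005) improved on the working independence estimator of Lin & Carroll (2001). They showed that weighting by the true covariance gives the regression coefficients the smallest asymptotic variance, which we denote by $\tilde A^{-1}$. Li (2011, Proposition 2) modelled the covariance as an unknown twice differentiable function of the observation times. He showed that a kernel estimate of it can be substituted without changing the limit distribution of the coefficients or of the time effect.

Later work has widened the scope of such results. Cheng et al. (2014) studied additive models, and Cheng et al. (2016) allowed varying coefficients and some diverging cluster sizes. Young & Shah (2024) chose weights by minimizing a sandwich variance, and Zhou & Zhang (2026) learned the covariance in high dimensions. All these methods use estimating equations that are linear in the residuals, and none improves on weighting by the true covariance.

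The matrix $\tilde A^{-1}$ is the efficiency bound when the covariance may depend on the covariates in any way. Li's model asserts that it does not depend on them, and this assertion carries information. Squares and products of residuals then have conditional means that are free of the covariates, and for skewed errors they are correlated with the linear score. The idea is classical when the mean and variance are parametric (MaCurdy, 1982; Crowder, 1987; Wang & Leblanc, 2008; Kim & Ma, 2012); see Kil et al. (2026) and Zabolotnii (2026) for recent work.

With unknown functions in the model, the form of the bound follows the general theory of Chamberlain (1992) and Ai & Chen (2003). The difficulty is to attain it. The optimal weights involve third and fourth conditional moments given a subject's whole covariate history. The sieve theory of Ai & Chen needs such conditional expectations to be smooth or accurately estimable, and Li's model gives no control over them.

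In this paper we attain the bound without estimating these moments and without any smoothness of the covariate distribution. We characterize when the improvement on $\tilde A^{-1}$ is strict, and obtain a corresponding improvement for the time effect. We also find how smooth the covariance must be. Under the other assumptions of §4, Hölder exponent above $2^{-1/2}$ is enough. Below that exponent there are families of laws whose bound is arbitrarily small, but over which no estimator appreciably improves on $\tilde A^{-1}$ at every law.

Several tools are borrowed. The balancing step adapts the augmented minimax linear estimator of Hirshberg & Wager (2021). We compare candidates by their sandwich variances, as do Young & Shah (2024), and combine them by exponential weights (Leung & Barron, 2006). The impossibility proof uses random sign mixtures in the manner of Ritov & Bickel (1990) and Robins et al. (2009).

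## 2. THE MODEL AND DATA STRUCTURE

The data are $n$ independent copies of $(W,Y)$. A subject is seen $m$ times, where $m$ may be random and $1\le m\le M$ for a fixed $M$. At time $T_j\in[0,1]$ we record a response $Y_j$ and a covariate $X_j\in\mathbb R^p$. We write $W=(m,T,X)$ and call $(W_1,\dots,W_n)$ the design. With a known inverse link $\mu$, the model is

$$E(Y_j\mid W)=\mu(\eta_j),\qquad \eta_j=X_j^{\rm T}\beta+\theta(T_j),\tag{1}$$

$$\operatorname{var}(Y_j\mid W)=\sigma^2(T_j),\qquad \operatorname{cov}(Y_j,Y_k\mid W)=R(T_j,T_k)\quad(j\ne k).\tag{2}$$

Here $R$ is a positive semidefinite kernel and $\sigma^2(t)-R(t,t)$ is the nugget. These are the conditional moment restrictions of Li (2011, §2). Higher conditional moments may depend on $W$ in any measurable way.

Let $\xi=(\beta,\theta,\sigma^2,R)$, with true value $\xi_0$. At $\xi_0$, put $\epsilon_j=Y_j-\mu(\eta_j)$, $\Delta_j=\mu'(\eta_j)$, $\Delta=\operatorname{diag}(\Delta_j)$ and $\Sigma=\operatorname{cov}(Y\mid W)$. The residual vector $\rho(\xi)$ has linear entries, at positions $j$, and quadratic entries, at positions $jj$ and $jk$ with $j<k$:

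$$\rho_j(\xi)=\frac{Y_j-\mu(\eta_j)}{\mu'(\eta_j)},\qquad \rho_{jj}(\xi)=\{Y_j-\mu(\eta_j)\}^2-\sigma^2(T_j),$$

$$\rho_{jk}(\xi)=\{Y_j-\mu(\eta_j)\}\{Y_k-\mu(\eta_k)\}-R(T_j,T_k).$$

Positions $jk$ and $kj$ are identified. Write $\rho=\rho(\xi_0)$ and $\Omega=E(\rho\rho^{\rm T}\mid W)$. The model says that $E(\rho\mid W)=0$.

A direction is a quadruple $f=(b,\vartheta,v,r)$, where $b\in\mathbb R^p$, the other components are bounded Borel functions, and $r$ is symmetric. Let $Df$ be the vector with entries $X_j^{\rm T}b+\vartheta(T_j)$, $v(T_j)$ and $r(T_j,T_k)$ at positions $j$, $jj$ and $jk$. To first order, $E\{\rho(\xi_0+f)\mid W\}=-Df$.

## 3. THE ESTIMATION PROCEDURE

### 3·1. Stage 1: the initial mean estimator

Fix Hölder exponents $s$ and $\alpha$; under Li's assumptions one may take $s=\alpha=1$. Let $\mathcal K_\alpha$ be the set of positive semidefinite kernels on $[0,1]^2$ with $|R|\le1$ and $|R(t,u)-R(t',u)|\le|t-t'|^\alpha$.

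Let $L_n$ be the largest $L\le\log n$ such that $\mu'$, $1/\mu'$, $|\mu''|$ and $|\mu'''|$ are at most $\log n$ on $[-L^2,L^2]$. Then $L_n\to\infty$. Let $\Xi_n$ be the set of $\xi$ for which $|\beta|\le L_n$, $R\in L_n\mathcal K_\alpha$, and the supremum norms and $s$-Hölder constants of $\theta$ and $\sigma^2$ are at most $L_n$. We impose no sign condition on $\sigma^2$ in $\Xi_n$.

The initial estimator $(\tilde\beta,\tilde\theta)$ maximizes

$$\sum_{i,j}\Big\{Y_{ij}\eta_{ij}-\int_0^{\eta_{ij}}\mu(u)\,du\Big\}$$

under these constraints.

### 3·2. Stage 2: covariance estimation

Under the same constraints, let $(\tilde\sigma^2,\tilde R)$ minimize $\sum_i\sum_{j\le k}\rho_{i,jk}(\tilde\beta,\tilde\theta,\sigma^2,R)^2$. Write $\tilde\xi=(\tilde\beta,\tilde\theta,\tilde\sigma^2,\tilde R)$ and $\tilde\rho=\rho(\tilde\xi)$.

### 3·3. Stage 3: the balanced estimator

We treat two linear targets $\ell(\xi)$ together.

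- For the coefficients, $\ell(\xi)=c^{\rm T}\beta$. In this case set $h=1$ and $w(W)=1$.
- For the time effect at $t$, $\ell(\xi)=\int K_h(u-t)\theta(u)\,du$, where $K_h(u)=K(u/h)/h$. In this case set $w(W)=1+N_h/h$, where $N_h$ is the number of the subject's visits in $[t-h,t+h]$.

Let $P_n$ denote the average over subjects, and put

$$\mathcal F_n=\{f\in\Xi_n-\Xi_n:P_n|Df|^2\le n^{-2/5}\}.$$

Weight vectors $Z_1,\dots,Z_n$ are called *balanced* if

$$\sup_{f\in\mathcal F_n}|P_nZ^{\rm T}Df-\ell(f)|\le(nh)^{-1/2}/\log n.\tag{3}$$

Let $\mathcal G$ be a countable family of bounded vector functions $g(W,j)$ that is dense in $L_2$ of every finite measure. Rational step functions on rational boxes will do. List all pairs in $\mathcal G\times\mathbb N$ as $(g_q,B_q)$, $q=1,2,\dots$, in such a way that $B_q\le q$. Put $G_q(W)=g_q(W,1)$ for the first target and $G_q(W)=\sum_jK_h(T_j-t)g_q(W,j)$ for the second.

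*Algorithm 1.*

*Step 1.* For each $q\le\log n$, let $Z^{(q)}$ minimize $P_n|Z-G_q|^2$ over balanced weights with $|Z_i|\le B_qw(W_i)$ for all $i$. Discard $q$ if there are no such weights.

*Step 2.* For each remaining $q$, compute
$$\hat\ell_q=\ell(\tilde\xi)+P_nZ^{(q){\rm T}}\tilde\rho,\qquad \hat V_q=hP_n(Z^{(q){\rm T}}\tilde\rho)^2.$$

*Step 3.* With $\hat\omega_q$ proportional to $n^{-\hat V_q}$ and summing to one, report
$$\hat\ell=\sum_q\hat\omega_q\hat\ell_q,\qquad \hat V=hP_n\Big(\sum_q\hat\omega_qZ^{(q){\rm T}}\tilde\rho\Big)^2.$$

If every $q$ is discarded, report $\ell(\tilde\xi)$ and $\hat V=0$. Step 1 is a projection onto a closed convex set, and it depends only on the design. We write $\hat\theta(t)$ for the estimator of the second target, and obtain $\hat\beta$ by letting $c$ run through the coordinate vectors.

## 4. ASYMPTOTIC THEORY

The assumptions are listed in the Appendix. Assumptions A1–A3 require bounded covariates, a smooth link, identifiability, a positive nugget, $4+\delta_0$ moments, $s>1/2$ and $\alpha>2^{-1/2}$. Assumption A4 concerns the visit times and bandwidth, and is used only for the time effect. Assumption A5 bounds the conditional moments and makes $\Omega$ uniformly nonsingular.

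We first recall Li's variances. Let $\tilde X=X-\varphi(T)$, where $\varphi$ solves $E\{\tilde X^{\rm T}\Delta\Sigma^{-1}\Delta\vartheta(T)\}=0$ for all $\vartheta$. For a function $F$ of $(W,Y,j)$, let $\langle F\rangle(t)$ be the Lebesgue density of the measure $B\mapsto E\sum_jI(T_j\in B)F$. With $\Sigma^{-1}=(\sigma^{jk})$ and $\nu_K=\int K^2$, the variances are $\tilde A^{-1}$ and $V_\theta(t)$, where

$$\tilde A=E(\tilde X^{\rm T}\Delta\Sigma^{-1}\Delta\tilde X),\qquad V_\theta(t)=\nu_K/\langle\Delta_j^2\sigma^{jj}\rangle(t).$$

Let $\mathcal Z(c)$ be the set of bounded functions $Z(W)$ such that

$$E(Z^{\rm T}Df)=c^{\rm T}b\quad\text{for every direction }f,\tag{4}$$

and define $V^*(c)=\inf_{Z\in\mathcal Z(c)}E(Z^{\rm T}\rho)^2$.

For the time effect, a local direction is a triple $f=(\vartheta,v,r)$ of bounded Borel functions, with $r$ not necessarily symmetric. Let $D_jf$ have entries $\vartheta(T_j)$, $v(T_j)$ and $r(T_j,T_k)$ at positions $j$, $jj$ and $jk$ for $k\ne j$, and zero elsewhere. Let $\mathcal Z_{\rm loc}$ be the set of bounded $z(W,j)$ such that

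$$E\sum_jz(W,j)^{\rm T}D_jf=\int_0^1\vartheta\quad\text{for every local direction }f.\tag{5}$$

Define $V_\theta^*=\nu_K\operatorname*{ess\,inf}_{z\in\mathcal Z_{\rm loc}}\langle(z^{\rm T}\rho)^2\rangle$. This essential infimum equals, almost everywhere, the pointwise infimum over a countable subfamily.

**PROPOSITION 1.** *Suppose that Assumptions A1–A3 hold, and put $\psi_L=c^{\rm T}\tilde A^{-1}\tilde X^{\rm T}\Delta\Sigma^{-1}\epsilon$.*

(i) *We have $V^*(c)\le c^{\rm T}\tilde A^{-1}c$. Equality holds if and only if there are a function $v$ and a symmetric function $r$ such that, almost surely,*
$$E(\epsilon_j^2\psi_L\mid W)=v(T_j),\qquad E(\epsilon_j\epsilon_k\psi_L\mid W)=r(T_j,T_k)\quad(j\ne k).$$

(ii) *Under Assumption A4, $V_\theta^*(t)\le V_\theta(t)$ for almost every $t$.*

(iii) *Under Assumption A5, $V^*(c)=c^{\rm T}A_*^{-1}c$, where $A_*$ is the positive definite matrix defined by*
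$$b^{\rm T}A_*b=\inf_{\vartheta,v,r}E\{(Df)^{\rm T}\Omega^{-1}Df\}.$$

Equality holds in (i) when all conditional third moments vanish, as for Gaussian errors. Section 5 gives examples of strict inequality.

Without Assumption A5, the conditional variance of $\hat\ell$ need not be shown to converge, so we use a one-sided notion. Say that $\hat\ell$ is *asymptotically normal with variance at most $V$* if there are functions $V_n$ of the design for which three quantities tend to zero in probability:

- $(V_n-V)_+$;
- $\hat V-V_n$;
- the bounded Lipschitz distance between $N(0,V_n)$ and the law of $(nh)^{1/2}\{\hat\ell-\ell(\xi_0)\}$ given the design.

The tails of the normalized error are then asymptotically no heavier than those of $N(0,V)$.

**PROPOSITION 2.** *Suppose that Assumptions A1–A3 hold.*

(i) *For each $c$, the estimator of $c^{\rm T}\beta$ is asymptotically normal with variance at most $V^*(c)$.*

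(ii) *Under Assumption A4, for almost every $t$, $\hat\theta(t)$ is asymptotically normal with variance at most $V_\theta^*(t)$.*

(iii) *Under Assumption A5,*
$$n^{1/2}(\hat\beta-\beta_0)\longrightarrow N(0,A_*^{-1})$$
*in distribution. Under Assumptions A4 and A5, for almost every $t$,*
$$(nh)^{1/2}\Big\{\hat\theta(t)-\int K_h(u-t)\theta_0(u)\,du\Big\}\longrightarrow N\{0,V_\theta^*(t)\}.$$

If $\theta_0$ is twice continuously differentiable, the centring in the last display is $\theta_0(t)+h^2\theta_0''(t)\int u^2K(u)\,du/2+o(h^2)$. This is the ordinary kernel bias, and it does not involve the covariance. With $s=1$, the permitted bandwidths include the usual order $n^{-1/5}$. The conditions on $\sigma^2$ and $R$ allow the exponential covariance of Li (2011, §6·2), which his theorem excludes.

We next show that $A_*^{-1}$ is the efficiency bound. Call a path $\{P_\tau:0\le\tau<\tau_0\}$ starting at the true law *admissible* if:

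- it satisfies (1)–(2) with parameter $\xi_0+\tau f$;
- it is differentiable in quadratic mean at zero;
- $X$ and $E_\tau(|Y|^4\mid W)$ are bounded uniformly in $\tau$.

An estimator is regular if its normalized error under $P_\tau$, with $\tau=n^{-1/2}$, has the same limit law along all admissible paths.

**PROPOSITION 3.** *Under Assumptions A1–A3 and A5, $\hat\beta$ is regular. The limit law of every regular estimator of $\beta$ is the convolution of $N(0,A_*^{-1})$ with another law.*

The last result shows that the smoothness required of $R$ is sharp. Let $\Phi$ be the standard normal distribution function.

**PROPOSITION 4.** *Let $0<\alpha<2^{-1/2}$ and $\varepsilon>0$. There is a family $\mathcal P$ of laws with $p=1$ that satisfy (1)–(2) and Assumptions A1–A3 and A5, except that the Hölder exponent of $R_0$ is this $\alpha$, and that has the following properties.*

(i) *Every law in $\mathcal P$ has $A_*^{-1}\le\varepsilon$ and $|\tilde A^{-1}-1|\le\varepsilon$.*

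(ii) *For every estimator sequence $\check\beta$ and every $x>0$, there is a law in $\mathcal P$ under which*
$$\limsup_{n\to\infty}\ \max_{\pm}\ \operatorname{pr}\{\pm n^{1/2}(\check\beta-\beta)>x\}\ge\Phi\{-(1+\varepsilon)x\}.$$

In particular, an estimator with centred normal limits throughout $\mathcal P$ has variance at least $(1+\varepsilon)^{-2}$ at some law, although the bound is at most $\varepsilon$. Proposition 2(i) therefore fails for $\alpha<2^{-1/2}$, whatever estimator is used. The family $\mathcal P$ allows the law of the covariate to vary roughly with time, as do Propositions 1–3.

The value $\tilde A^{-1}$ itself remains attainable for every $\alpha$. If the entries $jk$ with $j\ne k$ are deleted from $\rho$, then $R$ is not estimated. The proofs of Propositions 1(i) and 2(i) then give variance at most $c^{\rm T}\tilde A^{-1}c$ with no smoothness of $R$.

The results have some limitations. The case $\alpha=2^{-1/2}$ is left open. For the time effect we compare variances at almost every $t$, and we do not prove optimality among all estimators. The gain relies on (2): if the covariance depends on the covariates, our estimator may be inconsistent, whereas linear estimating equations remain unbiased. Finally, the procedure is designed to establish what is attainable, and we have not studied it numerically.

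## 5. EXAMPLES

In both examples the link is the identity, $m\ge2$ is fixed, and the times are independent and uniform. The variable $\zeta$ has mean zero, variance one, third moment $\gamma_3\ne0$, fourth moment $\gamma_4$, and a finite moment of order above four. All random ingredients are independent. With $\theta_0$ smooth, both examples meet Li's smoothness assumptions.

### 5·1. A skewed random intercept

Let $X_j=x$ be a symmetric random sign assigned to the subject. Let $\epsilon_j=\zeta+e_j$, where $e_j\sim N(0,\sigma_1^2)$, and put $\kappa=\sigma_1^2/m$. Then $\tilde A^{-1}=1+\kappa$.

Let $\bar\epsilon$ be the subject's average error. For any constant $k$, the function $x\{\bar\epsilon-k(\bar\epsilon^2-1-\kappa)\}$ equals $Z^{\rm T}\rho$ for some $Z\in\mathcal Z(1)$. Minimizing its variance over $k$ gives

$$A_*^{-1}\le1+\kappa-\frac{\gamma_3^2}{\gamma_4-1+4\kappa+2\kappa^2}.$$

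For a centred exponential intercept, $m=5$ and $\sigma_1=1$, the variance falls from $1.2$ to at most $0.75$, an efficiency gain of at least 60%.

The time effect also gains. Condition (5) leaves the entry $kk$ of $z(W,j)$ free for $k\ne j$, and $\operatorname{cov}\{(\Sigma^{-1}\epsilon)_j,\epsilon_k^2\}=\gamma_3/(m+\sigma_1^2)\ne0$. Hence $V_\theta^*<V_\theta$.

### 5·2. An unbounded gain

Let $X_j=(X_{j1},X_{j2})^{\rm T}$ consist of symmetric random signs. Let $\epsilon_j=X_{j1}X_{j2}\zeta_j$, where the $\zeta_j$ are copies of $\zeta$. Then $\tilde A^{-1}=m^{-1}I$ and $V_\theta=\nu_K/m$. Put

$$U_j=\epsilon_j-\frac{\gamma_3}{\gamma_4-1}X_{j1}X_{j2}(\epsilon_j^2-1),\qquad \varrho=1-\frac{\gamma_3^2}{\gamma_4-1}.$$

The functions $m^{-1}\sum_jc^{\rm T}X_jU_j$ and $m^{-1}U_j$ correspond to elements of $\mathcal Z(c)$ and $\mathcal Z_{\rm loc}$, and $E(U_j^2\mid W)=\varrho$. Therefore

$$V^*(c)\le\varrho\,c^{\rm T}\tilde A^{-1}c,\qquad V_\theta^*\le\varrho V_\theta.$$

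The factor $\varrho$ tends to zero as $\zeta$ approaches an asymmetric two-point law through uniformly bounded three-point laws. Assumption A5 holds for each of these three-point laws.

## APPENDIX

### Assumptions

*Assumption A1.* The covariates are bounded, and $\mu$ is three times continuously differentiable on $\mathbb R$ with $\mu'>0$. The matrix $A_I=E\sum_j\{X_j-\bar x(T_j)\}\{X_j-\bar x(T_j)\}^{\rm T}$ is nonsingular. Here $\bar x(T_j)$ is the conditional mean of $X_j$ given $T_j$ under the measure $E\sum_j$ that pools the visits.

*Assumption A2.* The functions $\theta_0$ and $\sigma_0^2$ are Hölder with exponent $s\in(1/2,1]$. The kernel $R_0$ is positive semidefinite and Hölder with exponent $\alpha\in(2^{-1/2},1]$. The nugget is bounded away from zero.

*Assumption A3.* For some $\delta_0\in(0,4]$, $E|\epsilon|^{4+\delta_0}<\infty$.

*Assumption A4.* The conditional density of $T_j$, given $m$ and any set of at most two other times, is bounded by a constant. The intensity $\lambda=\langle1\rangle$ is bounded away from zero. The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ supported in $[-1,1]$. The bandwidth is $h=n^{-\nu}$, with $0<\nu<(2s-1)/(2s+1)$.

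*Assumption A5.* The function $E(|\epsilon|^{4+\delta_0}\mid W)$ is bounded, and the smallest eigenvalue of $\Omega$ is bounded away from zero.

Assumption A1 and the positive nugget are regularity conditions that Li (2011) does not list explicitly. The visits may be randomly relabelled to meet Assumption A4. Note that $h\ge n^{-1/3}$ for both targets.

### Preliminary results

We write $C$ for constants and $\Lambda_n$ for quantities of the form $C(\log n)^C$; both may change from line to line. Put $\|F\|_n^2=P_n|F|^2$, $\delta_n=n^{-s/(2s+1)}$ and $a=1+\delta_0/4$. We take $n$ large enough that $\xi_0\in\Xi_n$, and choose measurable versions of all optimizers.

For a class of functions $F$, let $\mathcal J(x)=\int_0^x\{1+\log N_{[\,]}(u,L_2)\}^{1/2}du$, where $N_{[\,]}$ is the bracketing number. We use two bounds on $n^{1/2}E\sup_F|(P_n-E)F|$ (van der Vaart, 1998, Corollary 19.35 and Lemma 19.36). It is at most $C\mathcal J(x)$ if the class has an envelope of $L_2$ norm $x$. If instead $EF^2<x^2$ and $|F|\le H$ throughout the class, it is at most

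$$C\mathcal J(x)\{1+\mathcal J(x)H/(x^2n^{1/2})\}.\tag{A1}$$

We also use the inequality $E|\sum U_i|^a\le2\sum E|U_i|^a$ for independent centred variables and $1\le a\le2$ (von Bahr & Esseen, 1965).

The first lemma rests on compressing Gram matrices by random projection; see Alon & Klartag (2017) for that idea.

**LEMMA A1.** *For $0<u\le1/2$, the logarithm of the $u$-covering number of $\mathcal K_\alpha$ in supremum norm is at most $Cu^{-1/\alpha-1/(1+\alpha)}\{\log(1/u)\}^C$.*

*Proof.* Write $R(t,t')=(\Psi(t),\Psi(t'))$ for a curve $\Psi$ in a Hilbert space. Then $\|\Psi(t)\|\le1$ and $\|\Psi(t)-\Psi(t')\|^2\le2|t-t'|^\alpha$. Put $t_j=2^{-j}\lfloor2^jt\rfloor$, $\Psi_0(t)=\Psi(t_0)$ and $\Psi_j(t)=\Psi(t_j)-\Psi(t_{j-1})$. The function $\Psi_j$ depends only on $t_j$, and $\|\Psi_j\|^2\le2\cdot2^{-j\alpha}$.

Let $J$ be the least integer with $2^{-J\alpha}\le u$. Then $R$ is within $2u$ of $\sum_{j,l\le J}(\Psi_j(t),\Psi_l(t'))$. It suffices to encode each term to accuracy $u/(J+1)^2$. Let $\Lambda$ denote factors $C\{\log(1/u)\}^C$, and take $l\le j$ by symmetry.

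Rounding the entries of the $(j,l)$ term costs $\Lambda2^{j+l}$ bits. A second encoding uses the lemma of Johnson & Lindenstrauss (1984). For $N\ge2$ vectors and $0<x\le1$, it gives a linear map into dimension $Cx^{-2}\log N$ that changes each inner product by at most $x$ times the product of the norms. Dimension $\Lambda(1+2^{-(j+l)\alpha}u^{-2})$ is therefore enough here. Rounding the coordinates of the images costs $\Lambda2^j(1+2^{-(j+l)\alpha}u^{-2})$ bits.

Since $\min(2^l,H2^{-l\alpha})\le H^{1/(1+\alpha)}$ for $H>0$, the cheaper encoding costs at most
$$\Lambda\{2^j+2^{j/(1+\alpha)}u^{-2/(1+\alpha)}\}.$$
Now use $2^j\le2u^{-1/\alpha}$ and sum over $j$ and $l$. ∎

The exponent $1/\alpha+1/(1+\alpha)$ is below 2 exactly when $\alpha>2^{-1/2}$. A univariate Hölder ball has entropy exponent $1/s<2$. Hence, for some $\gamma<2$, the supremum norm entropies of $\Xi_n$ and $\Xi_n-\Xi_n$ are at most $\Lambda_nu^{-\gamma}$ for $u\le1$.

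Suppose that $F_\xi$ is indexed by either set, is bounded by $\Lambda_n(1+|\epsilon|^2)$, and is Lipschitz in $\xi$ with that same constant. The first maximal inequality then gives

$$\sup_\xi|(P_n-E)F_\xi|=O_p(\Lambda_nn^{-1/2}).\tag{A2}$$

**LEMMA A2.** *Given the design, let $\zeta_1,\dots,\zeta_n$ be independent with mean zero and variance at most one. Fix $j$, and let $d_i=\eta_{ij}(\xi)-\eta_{ij}(\xi_0)$, with $d_i=0$ if $m_i<j$. There is a variable $\mathcal B$ with $E\mathcal B\le\Lambda_n$ such that, for all $\xi\in\Xi_n$,*
$$|P_n\zeta d|+|P_n\zeta d^2|\le\mathcal B\,\delta_n(\|d\|_n+\delta_n).$$

*Proof.* Consider vectors in $\mathbb R^n$ whose entries are quadratic polynomials in $X_{ij}$, with coefficients that are constant in $T_{ij}$ on dyadic intervals of length $2^{-l}$. Entries with $m_i<j$ are zero. These vectors form nested spaces of dimension at most $C2^l$. Let $\Pi_l$ be the orthogonal projections onto them, so that $E\|\Pi_l\zeta\|_n^2\le C2^l/n$.

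For $y=d$ or $y=d^2$, we have $\|y-\Pi_ly\|_n\le\Lambda_n2^{-ls}$ and $\|y\|_n\le\Lambda_n\|d\|_n$. Telescoping gives
$$|P_n\zeta y|\le\|\Pi_{l_0}\zeta\|_n\|y\|_n+\Lambda_n\sum_{l>l_0}2^{-ls}\|\Pi_l\zeta\|_n.$$
Take $2^{l_0}\asymp n^{1/(2s+1)}$. Then $E\|\Pi_{l_0}\zeta\|_n\le C\delta_n$, and the sum has expectation at most $C\delta_n^2$ because $s>1/2$. ∎

**LEMMA A3.** *Let $\tilde f=\tilde\xi-\xi_0$, and let $\tilde d$ be the vector of linear entries of $D\tilde f$. Then*
$$\|\tilde d\|_n=O_p(\Lambda_n\delta_n),\qquad \|D\tilde f\|_n^2+\|\tilde\rho-\rho\|_n^2=O_p(\Lambda_nn^{-1/2}).$$

*Proof.* Optimality in Stage 1 and $\mu'\ge1/\log n$ give $\|\tilde d\|_n^2\le2(\log n)P_n\epsilon^{\rm T}\tilde d$. The errors have bounded conditional variances, so Lemma A2 gives the first claim.

Let a superscript $(2)$ select the quadratic entries. Optimality in Stage 2 gives
$$\|D^{(2)}\tilde f\|_n^2\le2P_n(D^{(2)}\tilde f)^{\rm T}\rho^{(2)}(\tilde\beta,\tilde\theta,\sigma_0^2,R_0).$$
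If $\tilde\xi$ is replaced by a fixed $\xi\in\Xi_n$, the right side has expectation at most $\Lambda_nE|d|^2$, where $d=\eta(\xi)-\eta(\xi_0)$. Apply (A2) to the right side and to $|d|^2$. Since $\delta_n^2\le n^{-1/2}$, this bounds $\|D\tilde f\|_n^2$ as claimed.

Finally, $|\tilde\rho-\rho|^2\le\Lambda_n\{(1+|\epsilon|^2)|\tilde d|^2+|D\tilde f|^2\}$. Use (A2) once more, with the boundedness of $E(|\epsilon|^2\mid W)$. ∎

Let $\mathcal D$ be the $L_2$ closure of $\{Df\}$, and let $\Pi$ be the orthogonal projection onto it.

**LEMMA A4.** *The set $\mathcal Z(c)$ is nonempty and is $L_2$-dense among the square-integrable solutions of (4). A solution whose quadratic entries are zero has approximants of the same kind. Under Assumption A4, $\mathcal Z_{\rm loc}$ is nonempty and dense among the square-integrable solutions of (5).*

*Proof.* The space $\mathcal D$ is the orthogonal sum of four spaces. One consists of the vectors with linear entries $\{X_j-\bar x(T_j)\}^{\rm T}b$. The others are generated by $\vartheta$, $v$ and $r$. The projections onto these three are conditional expectations, given $T_j$ under $E\sum_j$, or given the unordered pair of times under $E\sum_{j<k}$. Hence $\Pi$ preserves boundedness, extends to $L_1$, and does not mix linear and quadratic entries.

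The vector $Z^c$ with linear entries $\{X_j-\bar x(T_j)\}^{\rm T}A_I^{-1}c$ and other entries zero lies in $\mathcal Z(c)\cap\mathcal D$. A square-integrable $Z$ solves (4) if and only if $\Pi Z=Z^c$. In that case $Z^c+(I-\Pi)\{ZI(|Z|\le H)\}$ belongs to $\mathcal Z(c)$ and tends to $Z$ as $H\to\infty$.

The local argument is the same. It uses conditional expectations given $T_j$ or the ordered pair $(T_j,T_k)$, and replaces $Z^c$ by the vector whose only nonzero entry is $1/\lambda(T_j)$ at position $j$. ∎

### Proof of Proposition 1

(i) The vector with linear entries $\Delta\Sigma^{-1}\Delta\tilde X\tilde A^{-1}c$ and other entries zero is a square-integrable solution of (4). Its inner product with $\rho$ is $\psi_L$. The linear entries of $\rho$ have bounded conditional covariance, so Lemma A4 shows that $\psi_L$ lies in the closure of $\{Z^{\rm T}\rho:Z\in\mathcal Z(c)\}$. Thus $V^*(c)\le E\psi_L^2=c^{\rm T}\tilde A^{-1}c$.

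Equality holds if and only if $\psi_L$ is orthogonal to $Z^{\rm T}\rho$ for every $Z\in\mathcal Z(0)$. Now $\mathcal Z(0)$ is the image of the bounded functions under $I-\Pi$. So the condition says that the integrable vector $U=E(\rho\psi_L\mid W)$ satisfies $U=\Pi U$. The linear part of $U$ is $\tilde X\tilde A^{-1}c$, which $\Pi$ leaves unchanged. The quadratic entries are $E(\epsilon_j\epsilon_k\psi_L\mid W)$, and $\Pi$ leaves them unchanged exactly when they have the stated form.

(ii) Take $z(W,j)$ with linear entries $\Delta_j\sigma^{jk}\Delta_k/\langle\Delta_j^2\sigma^{jj}\rangle(T_j)$, $k=1,\dots,m$, and other entries zero. It belongs to $\mathcal Z_{\rm loc}$, and $\nu_K\langle(z^{\rm T}\rho)^2\rangle=V_\theta$.

(iii) Under Assumption A5, $E(U_1^{\rm T}\Omega^{-1}U_2)$ is an equivalent inner product on $\mathcal D$. The functional $Df\mapsto c^{\rm T}b=E(Z^{c{\rm T}}Df)$ is continuous, which shows that $A_*$ is positive definite. Let $U^*\in\mathcal D$ be its Riesz representer, and put $Z^*=\Omega^{-1}U^*$.

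Then $Z^*$ solves (4). Every other square-integrable solution $Z$ has $E\{(Z-Z^*)^{\rm T}\Omega Z^*\}=0$, so $Z^*$ has the least variance. By Lemma A4,
$$V^*(c)=E(Z^{*{\rm T}}U^*)=\sup_f\frac{(c^{\rm T}b)^2}{E\{(Df)^{\rm T}\Omega^{-1}Df\}}=c^{\rm T}A_*^{-1}c.$$
Since $Z^*$ is linear in $c$, we may write $Z^{*{\rm T}}\rho=c^{\rm T}\psi$, where $E(\psi\psi^{\rm T})=A_*^{-1}$. ∎

### Proof of Proposition 2

For the time effect we take $t\in(0,1)$ outside a null set. In particular, $t$ is a Lebesgue point of each of the countably many densities used below. Then $E\{N_h(1+|\rho|^{2a})\}\le Ch$. For both targets it follows that

$$E\{hw^2(1+|\rho|^{2a})\}\le C,\qquad E(hw^2|\rho|^2)^a\le Ch^{1-a}.\tag{A3}$$

All retained weights satisfy $|Z_i^{(q)}|\le w(W_i)\log n\le\Lambda_n/h$. Step 4 shows that, with probability tending to one, some $q$ is retained.

*Step 1: linearization.* By Taylor expansion, each entry of $\tilde\rho-\rho+D\tilde f$ is a sum of at most two terms $u(W)\epsilon_j\tilde d_k$, with $u$ bounded, and a remainder bounded by $\Lambda_n(1+|\epsilon|)|\tilde d|^2$.

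The weights depend only on the design, so Lemma A2 applies to the first kind of term. It also applies to the remainder, with multiplier $|\epsilon|-E(|\epsilon|\mid W)$. There are at most $\log n$ values of $q$, so Lemma A3 gives
$$\max_q|P_nZ^{(q){\rm T}}(\tilde\rho-\rho+D\tilde f)|=O_p(\Lambda_n\delta_n^2/h)=o_p\{(nh)^{-1/2}\}.$$
The last equality uses $s>1/2$ and, for the time effect, the restriction on $\nu$.

By Lemma A3, $\tilde f\in\mathcal F_n$ with probability tending to one. Hence (3) gives
$$\max_q|\hat\ell_q-\ell(\xi_0)-P_nZ^{(q){\rm T}}\rho|=o_p\{(nh)^{-1/2}\}.\tag{A4}$$

*Step 2: combination and normality.* Define
$$\Gamma_{qq'}=hP_nZ^{(q){\rm T}}\Omega Z^{(q')},\qquad \hat\Gamma_{qq'}=hP_n(Z^{(q){\rm T}}\tilde\rho)(Z^{(q'){\rm T}}\tilde\rho).$$
Lemma A3 gives $hP_nw^2|\tilde\rho-\rho|^2=O_p(\Lambda_nn^{-1/6})$. With (A3), replacing $\tilde\rho$ by $\rho$ therefore changes the entries of $\hat\Gamma$ by $O_p(\Lambda_nn^{-1/12})$, uniformly.

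After this replacement, apply the von Bahr–Esseen inequality given the design. By (A3), the difference from $\Gamma_{qq'}$ has $a$th moment at most $\Lambda_n(nh)^{1-a}$. Thus $\max|\hat\Gamma_{qq'}-\Gamma_{qq'}|=O_p(n^{-\kappa})$ for some $\kappa>0$.

Let $\omega_q$ be proportional to $n^{-\Gamma_{qq}}$ and sum to one. Put $\bar Z=\sum_q\omega_qZ^{(q)}$ and $V_n=hP_n\bar Z^{\rm T}\Omega\bar Z$, both functions of the design. Then $\sum_q|\hat\omega_q-\omega_q|=O_p(n^{-\kappa}\log n)$. By (A3), both $\max_q\Gamma_{qq}$ and $(nh)^{1/2}\max_q|P_nZ^{(q){\rm T}}\rho|$ are $O_p(\Lambda_n)$. So $\hat V-V_n=o_p(1)$, and (A4) yields
$$(nh)^{1/2}\{\hat\ell-\ell(\xi_0)\}=(nh)^{1/2}P_n\bar Z^{\rm T}\rho+o_p(1).\tag{A5}$$

By convexity, and because the entropy of $(\omega_q)$ is at most $\log\log n$,
$$V_n\le\sum_q\omega_q\Gamma_{qq}\le\min_q\Gamma_{qq}+\frac{\log\log n}{\log n}.\tag{A6}$$

Given the design, the leading term of (A5) is a sum of independent centred variables with total variance $V_n$. Its Lyapunov sum of order $2a$ has expectation at most $\Lambda_n(nh)^{1-a}\to0$. For parts (i) and (ii), it remains only to bound $\min_q\Gamma_{qq}$.

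*Step 3: population weights.* Fix $Z\in\mathcal Z(c)$, or fix $z$ in a countable family that attains the essential infimum. Write $V_0$ for $E(Z^{\rm T}\rho)^2$ or $\nu_K\langle(z^{\rm T}\rho)^2\rangle(t)$, respectively. We construct $Z^h(W)$ with three properties.

(a) For a fixed integer $B$, $|Z^h|\le Bw$, and $E(Z^{h{\rm T}}Df)=\ell(f)$ for all $f$.

(b) $hE(Z^{h{\rm T}}\rho)^2\to V_0$.

(c) $\inf_{g\in\mathcal G}\limsup_nhE|G-Z^h|^2=0$, where $G$ is formed from $g$ as in §3·3.

For the coefficients, take $Z^h=Z$.

For the time effect, start from $\sum_jK_h(T_j-t)z(W,j)$. Consider an entry of the $j$th summand at a position $k$, $kk$ or $kl$ that does not involve $j$. Subtract its conditional expectation given $m$ and the one or two times that label the position. By Assumption A4, these corrections are bounded uniformly in $h$.

The corrected entries are orthogonal to $\vartheta$, $v$ and $r$. The remaining entries are governed by (5). So the corrected vector has inner product $\ell(f)+c_h^{\rm T}b$ with $Df$ in $L_2$, where $c_h$ is bounded. Subtracting the vector $Z^{c_h}$ of Lemma A4 gives $Z^h$. It satisfies (a) and differs from the starting vector by $O(1)$.

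For (b), the diagonal terms give $h\int K_h^2(u-t)\langle(z^{\rm T}\rho)^2\rangle(u)\,du\to V_0$. Assumption A4 gives $\operatorname{pr}(N_h\ge2)\le Ch^2$. By Hölder's inequality, the cross terms are at most
$$Ch^{-1}E\{|\rho|^2I(N_h\ge2)\}\le Ch^{-1}h^{1/a}h^{2(1-1/a)}\to0.$$
The $O(1)$ correction is negligible.

For (c), the limit superior is at most $2M\nu_K\langle|g-z|^2\rangle(t)$. The infimum of this over $\mathcal G$ has integral zero in $t$, since $\mathcal G$ is dense. It therefore vanishes almost everywhere.

*Step 4: the variance bound.* We first show that the weights $Z^h(W_i)$ are balanced with probability tending to one. By (A2), with such probability every $f\in\mathcal F_n$ has $E|Df|^2\le2n^{-2/5}$.

For $f\in\Xi_n-\Xi_n$ satisfying this inequality, the functions $hZ^{h{\rm T}}Df$ are bounded by $\Lambda_n$ and have $L_2$ norm below $x=Cn^{-1/5}$. Since $E|hZ^h|^2\le Ch$, a supremum norm $u$-net gives brackets of size $Cuh^{1/2}$. Hence $\mathcal J(x)\le\Lambda_nh^{1/2}(x/h^{1/2})^{1-\gamma/2}$. The term in braces in (A1) is $1+O(\Lambda_nn^{-1/10})$. By (a),
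$$\sup_{f\in\mathcal F_n}|P_nZ^{h{\rm T}}Df-\ell(f)|=O_p\{\Lambda_n(nh)^{-1/2}(n^{-2/5}/h)^{(2-\gamma)/4}\}.$$
As $n^{-2/5}/h\le n^{-1/15}$, this implies (3).

Take $q$ with $B_q=B$. Projection onto a convex set is nonexpansive, so $\|Z^{(q)}-Z^h\|_n\le\|G_q-Z^h\|_n$. Also $|Z^{(q)}-Z^h|\le2Bw$. For any $H>0$, it follows that
$$hP_n(Z^{(q)}-Z^h)^{\rm T}\Omega(Z^{(q)}-Z^h)\le Hh\|G_q-Z^h\|_n^2+4B^2hP_nw^2\|\Omega\|I(\|\Omega\|>H).$$
By (A3), the last term has expectation at most $CB^2H^{1-a}$. Choose $H$ large, and then choose $g_q$ by (c). The limiting expectation of the right side can thus be made arbitrarily small with a fixed $q$.

By (b), (A3) and the von Bahr–Esseen inequality, $hP_nZ^{h{\rm T}}\Omega Z^h\to V_0$ in probability. The triangle inequality now gives $\min_q\Gamma_{qq}\le V_0+o_p(1)$. Taking the infimum over $Z$ or $z$ and using (A6) proves (i) and (ii).

*Step 5: the limit for the coefficients.* Suppose that Assumption A5 holds, so that $\|\bar Z\|_n=O_p(1)$. Let $f$ be a direction with polynomial components. A symmetric polynomial is a difference of positive semidefinite polynomial kernels. Hence $n^{-1/4}f\in\mathcal F_n$ for large $n$, and (3) gives $P_n\bar Z^{\rm T}Df=c^{\rm T}b+o(1)$.

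Such vectors $Df$ are dense in $\mathcal D$, and $c^{\rm T}b=E(Z^{*{\rm T}}Df)$. Approximating $U^*$ by them gives $P_n\bar Z^{\rm T}U^*=V^*(c)+o_p(1)$. Therefore
$$0\le P_n(\bar Z-Z^*)^{\rm T}\Omega(\bar Z-Z^*)=V_n-V^*(c)+o_p(1)\le o_p(1).$$
Applying (A5) to each coordinate, we obtain
$$n^{1/2}(\hat\beta-\beta_0)=n^{1/2}P_n\psi+o_p(1).\tag{A7}$$

*Step 6: the limit for the time effect.* Let $f=(\vartheta,v,r)$ be a polynomial local direction. Put $\bar K(u)=K\{(u-t)/h\}$ and $i_f=\langle(D_jf)^{\rm T}\Omega^{-1}D_jf\rangle$. Define the direction $f^h=(0,\bar K\vartheta,\bar Kv,r^h)$, where
$$r^h(u,u')=\bar K(u)r(u,u')+\bar K(u')r(u',u).$$
Then $Df^h=\sum_j\bar K(T_j)D_jf$.

The kernel $r^h$ is a finite sum of kernels $\phi_1\otimes\phi_2+\phi_2\otimes\phi_1$. By polarization, it is a difference of bounded positive semidefinite kernels with Lipschitz constants $O(1/h)$. Since $\nu<1/3$, we have $n^{-1/3}f^h\in\mathcal F_n$ for large $n$. So (3) gives
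$$P_n\bar Z^{\rm T}Df^h=\ell(f^h)+o(1)=\nu_K\vartheta(t)+o(1).$$
Also $h^{-1}P_n(Df^h)^{\rm T}\Omega^{-1}Df^h\to\nu_Ki_f(t)$ in probability, because the cross terms have mean $O(h)$ and the variance is $O\{(nh)^{-1}\}$. When $i_f(t)>0$, the Cauchy–Schwarz inequality gives
$$V_n\ge\nu_K\vartheta(t)^2/i_f(t)-o_p(1).\tag{A8}$$

Let $U^\circ(W,j)$ be the Riesz representer of $D_jf\mapsto\int\vartheta$ on the closure of $\{D_jf\}$, for the inner product $E\sum_jU_1^{\rm T}\Omega^{-1}U_2$. Put $z^\circ=\Omega^{-1}U^\circ$ and $v^\circ=\langle z^{\circ{\rm T}}U^\circ\rangle$. Then $z^\circ$ solves (5), so Lemma A4 implies $V_\theta^*\le\nu_Kv^\circ$ almost everywhere.

Applying (5) to $f$ multiplied by indicators of its first time argument shows that $\vartheta=\langle z^{\circ{\rm T}}D_jf\rangle$. Choose polynomial local directions with $D_jf\to U^\circ$ in $L_2$. Both $\vartheta$ and $i_f$ then tend to $v^\circ$ in $L_1$, and hence almost everywhere along a subsequence. So (A8) gives $V_n\ge\nu_Kv^\circ(t)-o_p(1)\ge V_\theta^*(t)-o_p(1)$. Together with (ii), this completes the proof of (iii). ∎

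### Proof of Proposition 3

Consider an admissible path with direction $f$ and score $S$. The vector $m_\tau(W)=E_\tau(\rho\mid W)$ is determined by $\xi_0+\tau f$, and equals $\tau Df+O(\tau^2)$ uniformly. For $Z\in\mathcal Z(c)$ it follows that $E_\tau(Z^{\rm T}\rho)=\tau c^{\rm T}b+o(\tau)$.

Because $E_\tau(Z^{\rm T}\rho)^2$ is bounded, differentiability in quadratic mean identifies this derivative with $E(Z^{\rm T}\rho S)$. Letting $Z\to Z^*$ gives $E(\psi S)=b$. Regularity of $\hat\beta$ follows from (A7) and Le Cam's third lemma.

Now let $f$ be a polynomial direction with $r$ positive semidefinite, and let $m_\tau$ be the vector determined by $\xi_0+\tau f$. Put
$$\rho_\tau=\rho I(|\rho|\le\tau^{-1/2})-E\{\rho I(|\rho|\le\tau^{-1/2})\mid W\},\qquad \Omega_\tau=E(\rho\rho_\tau^{\rm T}\mid W).$$
By Assumption A5, $\Omega_\tau\to\Omega$ uniformly. Define
$$dP_\tau/dP_0=1+m_\tau^{\rm T}\Omega_\tau^{-1}\rho_\tau.$$

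The perturbation has conditional mean zero and is uniformly $O(\tau^{1/2})$, so $P_\tau$ is a law for small $\tau$. It satisfies $E_\tau(\rho\mid W)=m_\tau$, which is equivalent to (1)–(2) with parameter $\xi_0+\tau f$. The kernel $R_0+\tau r$ is positive semidefinite. The perturbation divided by $\tau$ converges in $L_2$ to $S_f=(Df)^{\rm T}\Omega^{-1}\rho$. The path is therefore admissible, with score $S_f$.

The scores $S_f$ form a convex cone. Their closed linear span is $\{U^{\rm T}\Omega^{-1}\rho:U\in\mathcal D\}$, which contains the coordinates of $\psi$. The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that, for a convex tangent cone and a gradient $\psi$ in its closed linear span, every regular limit law has $N\{0,E(\psi\psi^{\rm T})\}$ as a convolution factor. ∎

### Proof of Proposition 4

*Step 1: the family.* Fix $0<\kappa<\min(\varepsilon/4,1/2)$. Let $y_2$ take the values $-2,0,1$ with probabilities $1/6,1/2,1/3$. Independently, let $\zeta$ take the values $-2^{1/2},0,2^{1/2}$ with probabilities $1/4,1/2,1/4$. Put
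$$y_1=\zeta\{\kappa+3(1-\kappa)I(y_2=1)\}^{1/2}.$$
The law $Q$ of $y=(y_1,y_2)$ has mean zero and identity covariance. Its support has three points on each of three parallel lines, so no nonzero quadratic vanishes on it.

Let $\mathbf p=(y_1,y_2,y_1^2-1,y_2^2-1,y_1y_2)^{\rm T}$ and $(e_1,\dots,e_5)^{\rm T}=\{E_Q(\mathbf p\mathbf p^{\rm T})\}^{-1}\mathbf p$. Since $E_Q(y_1\mathbf p)=(1,0,0,0,1-\kappa)^{\rm T}$,
$$y_1=e_1+(1-\kappa)e_5.\tag{A9}$$

Take $m=2$ and the identity link. Let $T_1$ and $T_2$ be independent and uniform on $[0,1/2]$ and $[1/2,1]$. Let $X_2=0$ and $X_1=\chi\in\{-1,1\}$, with $E(\chi\mid T)=\pi(T)$. Given $W$, let $Y$ have mass function
$$Q(y)\{1+\beta\chi e_1+\beta^2e_3+R(T_1,T_2)e_5\}.\tag{A10}$$
Then (1)–(2) hold with $\theta=0$ and $\sigma^2=1$.

The family $\mathcal P$ is given by $|\beta|\le\varepsilon_0$, Borel $\pi$ with $\|\pi\|_\infty\le\varepsilon_0$, and $R\in\varepsilon_0\mathcal K_\alpha$. This parameter set is complete in the supremum metric. Below, the constants in $O(\varepsilon_0)$ depend only on $\kappa$. For small $\varepsilon_0$, the term in braces in (A10) lies in $[1/2,3/2]$, the required assumptions hold, and $\tilde A=1+O(\varepsilon_0)$.

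Let $Z$ have entry $(\chi-\pi)/(1-\pi^2)$ at position $1$, the negative of this at position $12$, and zero elsewhere. Then $Z\in\mathcal Z(1)$, and
$$E(Z^{\rm T}\rho)^2=E_Q\{y_1^2(1-y_2)^2\}+O(\varepsilon_0)=2\kappa+O(\varepsilon_0).$$
The proof of Proposition 1(iii) does not use the value of $\alpha$. Hence (i) holds for small $\varepsilon_0$.

*Step 2: a category argument.* Suppose that (ii) fails, and put $p_0=\Phi\{-(1+\varepsilon)x\}$. Let $\mathcal P_N$ be the set of parameters at which both tail probabilities in (ii) are at most $p_0$ for all $n\ge N$. These sets cover $\mathcal P$.

Each $\mathcal P_N$ is closed. Indeed, convergence of parameters implies convergence of the $n$-fold laws in total variation, and the tail events are defined by strict inequalities. By Baire's theorem, some $\mathcal P_N$ contains a ball.

Multiplying its centre by a constant slightly below one, we obtain an interior point $(\beta,\pi,R)$ of $\mathcal P_N$ at which the three constraints hold with a constant smaller than $\varepsilon_0$.

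*Step 3: perturbations.* Since $1/\alpha+1/(1+\alpha)>2$, there is $\iota<1$ such that
$$J_1=\lceil n^{\iota/(2\alpha)}\rceil,\qquad J_2=\lceil n^{\iota/(2+2\alpha)}\rceil$$
satisfy $J_1J_2/n\to\infty$. Divide $[0,1/2]$ into $J_1$ equal intervals and $[1/2,1]$ into $J_2$ equal intervals. On them place rescaled copies $u_k$ and $v_l$ of a trapezoid that vanishes at $0$ and $1$ and equals one on $[\varepsilon_0,1-\varepsilon_0]$.

Fix $\tau>2x$ and a small $\eta>0$, and put $d_n=(1-\kappa)\tau/(\eta n^{1/2})$. For signs $\varsigma=(\varsigma_{kl})$, define
$$R_\varsigma=d_n\sum_l\phi_l\otimes\phi_l,\qquad \phi_l=J_2^{1/2}v_l+J_2^{-1/2}\sum_k\varsigma_{kl}u_k.$$

This kernel is positive semidefinite. The coefficients of $v_l\otimes v_l$ are $d_nJ_2$. Those of $u_k\otimes u_{k'}$ and $u_k\otimes v_l$ are at most $d_n$ in absolute value. Its supremum norm and $\alpha$-Hölder constant are therefore
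$$O\{d_n(J_1^\alpha+J_2^{1+\alpha})\}=O(n^{(\iota-1)/2})=o(1),$$
uniformly in $\varsigma$. When $T$ lies in cell $(k,l)$, we have $R_\varsigma(T_1,T_2)=d_n\varsigma_{kl}u_k(T_1)v_l(T_2)$.

Let $\pi_\varsigma=\pi+\eta\varsigma_{kl}$ on cell $(k,l)$. For small fixed $\eta$ and large $n$, all the parameters
$$H_0:\ (\beta,\pi_\varsigma,R),\qquad H_1:\ (\beta+\tau n^{-1/2},\pi_\varsigma,R+R_\varsigma)$$
lie in $\mathcal P_N$. Under both hypotheses, give the signs independent symmetric distributions.

Consider the test that rejects when $n^{1/2}(\check\beta-\beta)>x$. As $\tau>2x$, each of its two error probabilities is at most $p_0$.

*Step 4: a lower bound on the testing error.* Reveal the signs of all cells that contain two or more subjects; this can only help a test. The times and the revealed signs have the same law under both hypotheses. Given them, the subjects are independent.

Write the conditional likelihood ratio for subject $i$ as $1+\tau n^{-1/2}S_i$, so that $S_i$ has conditional mean zero under $H_0$. For a subject alone in its cell, averaging over the hidden sign gives
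$$S_i=\frac{(1+\pi\chi)\{\chi e_1+(2\beta+\tau n^{-1/2})e_3\}+(1-\kappa)u_kv_l\chi e_5}{(1+\pi\chi)(1+\beta\chi e_1+\beta^2e_3+Re_5)}.$$
This is bounded by a constant depending only on $\kappa$. By (A9), for large $n$ it equals $\chi y_1+O(\varepsilon_0)$ whenever $u_kv_l=1$, an event of probability at least $1-4\varepsilon_0$.

For the other subjects $|S_i|\le C/\eta$, and their expected proportion is at most $n/(J_1J_2)\to0$. The average conditional variance $I_n$ of the $S_i$ under $H_0$ therefore satisfies $I_n\le1+C\varepsilon_0+o_p(1)$, where $C$ does not depend on $\eta$.

The $S_i$ are bounded. By Taylor expansion and the central limit theorem, the conditional law of the log likelihood ratio under $H_0$ is within $o_p(1)$ of $N(-\tau^2I_n/2,\tau^2I_n)$ in bounded Lipschitz distance. The least sum of error probabilities is the null expectation of the minimum of one and the likelihood ratio. Hence
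$$2p_0\ge2\Phi\{-\tau(1+C\varepsilon_0)^{1/2}/2\}-o(1).$$
If $\varepsilon_0$ was chosen so that $(1+C\varepsilon_0)^{1/2}<1+\varepsilon$, and $\tau$ is close enough to $2x$, this contradicts the definition of $p_0$. ∎
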